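\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{On Optimal Correction of Small Violations\\ of Algorithmic Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits of an infinite binary sequence must be changed to make it Martin-L\"of random. Define $r=r(n,s)\ge0$ by $H(1/2+r/n)=1-s/n$, where $H$ is the binary entropy; thus $r(n,s)\sim\sqrt{(\ln2/2)ns}$ for $s=o(n)$. For every sequence there is one random sequence which, for all $n$ at once, differs from it in at most $r(n,s)+O(s^{1/6}\sqrt n)$ of the first $n$ positions. Here $s\ge1$ bounds the a priori randomness deficiency of the first $n$ bits. This gives an explicit degree of stability, in the sense of V'yugin, for probability laws that survive sufficiently many changes of a random sequence.

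The main term is optimal. Let $\sigma$ be computable, nondecreasing and unbounded, with $0<\sigma(n)\le n$ and $\sigma(n)/n$ nonincreasing. We construct a computable ergodic transformation and a sequence of deficiency at most $\sigma(n)+O(1)$ such that Birkhoff's theorem fails on the whole Hamming ball of radius $(1-\epsilon)r(n,\sigma(n))$ around this sequence. For computable $g$, all laws that survive $g(n)$ changes are stable if and only if $g(n)/\sqrt n$ tends to infinity effectively. The lower bound is false for some non-computable $\sigma$.
\end{abstract}

\section{Introduction}

In this paper we ask how far a sequence with a small deficiency of randomness can be from a random sequence, and what the answer means for the stability of probability laws. Random always means Martin-L\"of random with respect to the uniform measure. We compare two binary sequences by the numbers
$$
\rho_n(\omega,\alpha)=|\{i\le n:\omega_i\ne\alpha_i\}|,\qquad n=1,2,\dots
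$$

Let $Km$ be the monotonic complexity. V'yugin~\cite{Vyu16} calls an almost sure property $\Phi$ a {\it stable} law if
\begin{equation}\label{stab}
Km(\omega^n)\ge n-\sigma(n)-O(1)
\end{equation}
implies $\Phi(\omega)$, for some computable nondecreasing unbounded function $\sigma$. Such a $\sigma$ is a {\it degree of stability} of $\Phi$. By results of Schnorr~\cite{Sch71} and Vovk~\cite{Vov87}, one can take any $\sigma(n)=o(n)$ for the strong law of large numbers and any $\sigma(n)=o(\log\log n)$ for the law of the iterated logarithm. V'yugin gave a sufficient condition of stability in terms of Schnorr tests and applied it to Birkhoff's theorem for computable ergodic transformations. He also proved that no degree serves all these transformations: for each $\sigma$, one of them has divergent averages at some sequence satisfying (\ref{stab}).

Correction of a finite string was studied by Buhrman, Fortnow, Newman and Vereshchagin~\cite{BFNV} by means of Harper's isoperimetric inequality; see also~\cite{KV}. For an infinite sequence one correction has to serve all lengths. The best result known to us is due to Greenberg, Miller, Shen and Westrick~\cite{GMSW}: for every $\omega$ there is a random $\alpha$ with
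\begin{equation}\label{gmsw}
\limsup_{n\to\infty}\rho_n(\omega,\alpha)/n\le 1/2-H^{-1}(\dim\omega),
\end{equation}
where $\dim$ is the effective Hausdorff dimension and $H^{-1}$ takes values in $[0,1/2]$. Related density bounds were obtained by Posobin and Shen~\cite{PS}. For every sublinear deficiency, whether $\sqrt n$ or $\log\log n$, the bound (\ref{gmsw}) says only that $\rho_n=o(n)$.

In Theorem~\ref{th-upper} we bound $\rho_n(\omega,\alpha)$ for all $n$ in terms of the a priori deficiency of $\omega^n$, with no assumption on its growth. The bound contains (\ref{gmsw}). If (\ref{stab}) holds for a computable nondecreasing unbounded $\sigma(n)=o(n)$, it gives
\begin{equation}\label{main}
\rho_n(\omega,\alpha)\le(1+o(1))\sqrt{\tfrac{\ln2}{2}\,n\,\sigma(n)},
\end{equation}
however slowly $\sigma$ grows. Theorem~\ref{th-stable} turns this into a sufficient condition of stability with an explicit degree. The degrees $o(n)$ and $o(\log\log n)$ are two instances of it.

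In Section~\ref{sec-lower} we show that (\ref{main}) is optimal, including the constant, for computable $\sigma$ satisfying a mild regularity condition. The example also shows how far V'yugin's instability theorem can be strengthened. His single point of divergence can be replaced by a Hamming ball whose radius is $1-\epsilon$ times our bound, and it cannot be replaced by one whose radius is $1+\epsilon$ times our bound (Theorem~\ref{th-lower}). It follows that insensitivity to a computable number $g(n)$ of changes guarantees stability exactly when $g(n)/\sqrt n\to\infty$ effectively (Theorem~\ref{th-threshold}). The same growth condition appears in the work of Freer and Kjos-Hanssen~\cite{FK} on defeating randomness extractors. Finally, for some non-computable unbounded $\sigma$, as few as $\epsilon\sqrt n$ changes always suffice (Theorem~\ref{th-gap}).

The proof of Theorem~\ref{th-upper} combines three known techniques. The first is Marton's sequential coupling~\cite{Mar86}. The second is the fixed point argument behind Levin's neutral measure~\cite{Lev76}; the idea of making a complex sequence typical for a measure with bounded growth of density is also used by Reimann~\cite{Rei08}. The third is the pricing argument of Bar-Yehuda and Even~\cite{BE81} for covering problems.

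\section{Preliminaries}

Let $\Omega=\{0,1\}^\infty$ and let $\lambda$ be the uniform measure, on $\Omega$ or on $\{0,1\}^N$. We write $l(x)$ for the length of a string $x$, $\Gamma_x$ for the set of its infinite extensions, and $\omega^n=\omega_1\dots\omega_n$. Logarithms are binary. An {\it order} is a nondecreasing unbounded real function on the positive integers.

The following facts can be found in~\cite{SUV}. A Martin-L\"of test is a sequence of uniformly effectively open sets $U_k$, $k\ge1$, with $\lambda(U_k)\le2^{-k}$. A supermartingale is a nonnegative function on strings which is at most 1 on the empty string and satisfies $M(x)\ge\frac12(M(x0)+M(x1))$. Fix a lower semicomputable supermartingale $M$ that is maximal up to a constant factor. The {\it a priori deficiency} of $x$ is
$$
d(x)=\log M(x)\le l(x).
$$
The sets $O_k=\{\alpha:\exists n\ d(\alpha^n)>k\}$ form a Martin-L\"of test, and a sequence is random if and only if it lies outside some $O_k$. Also, $\dim\omega=1-\limsup d(\omega^n)/n$.

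The monotonic and prefix complexities satisfy
$$
l(x)-d(x)-O(1)\le Km(x)\le KP(x)+O(1).
$$
By the coding theorem, $KP(x)\le-\log w(x)+O(1)$ for each nonnegative lower semicomputable function $w$ with $\sum_xw(x)<\infty$.

\begin{proposition}\label{prop-def}
(i) For each Martin-L\"of test $\{U_k\}$, the inclusion $\Gamma_x\subseteq U_k$ implies $d(x)\ge k-2\log k-O(1)$.

(ii) If $\sigma$ is a computable order and $\omega$ satisfies (\ref{stab}), then $d(\omega^n)\le\sigma(n)+O(\log\sigma(n))$ as $n\to\infty$.
\end{proposition}
{\it Proof}. (i) The function $\sum_k k^{-2}2^{k-1+l(x)}\lambda(U_k\cap\Gamma_x)$ is a lower semicomputable supermartingale, so it is $O(M(x))$.

(ii) After a bounded change, $\sigma$ takes positive integer values. For $j\ge\sigma(1)$ let $n_j$ be the last $n$ with $\sigma(n)\le j$. The weights $j^{-2}2^{-n_j}M(x)$, where $l(x)=n_j$, are lower semicomputable and have a finite sum. The coding theorem and (\ref{stab}) give
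$$
d(\omega^{n_j})\le n_j-KP(\omega^{n_j})+2\log j+O(1)\le j+2\log j+O(1).
$$
Given $n$, put $j=\sigma(n)$, so that $n\le n_j$. If $d(\omega^n)>k\ge1$, then $\Gamma_{\omega^{n_j}}\subseteq O_k$. By (i), $k-2\log k\le j+2\log j+O(1)$, whence $k\le j+O(\log j)$. $\triangle$

For $0\le t\le1/2$ put
$$
\psi(t)=1-H(1/2+t)=\frac1{\ln2}\sum_{j\ge1}\frac{(2t)^{2j}}{2j(2j-1)}.
$$
This function is convex and increases from 0 to 1. The ratio $\psi(t)/t^2$ increases from $2/\ln2$ to 4. For $s\ge0$ define
$$
r(n,s)=n\,\psi^{-1}(\min\{s/n,1\}).
$$
Then
\begin{equation}\label{r-bounds}
r(n,s)\le\sqrt{\tfrac{\ln2}2\,ns}\quad(s\ge0),\qquad r(n,s)\ge\tfrac12\sqrt{ns}\quad(0\le s\le n),
\end{equation}
and the first bound is an asymptotic equality as $s/n\to0$. The function $r$ is nondecreasing and concave in $s$. Hence, for $\gamma\ge1$ and $t_i\in[0,1/2]$,
\begin{equation}\label{r-concave}
r(n,\gamma s)\le\gamma\,r(n,s),\qquad \sum_{i\le n}t_i\le r\Bigl(n,\sum_{i\le n}\psi(t_i)\Bigr).
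\end{equation}

We also need a standard consequence of Kolmogorov's inequality.

\begin{lemma}\label{lem-max}
Let $\xi_n$ be a martingale and $V_n$ a nondecreasing predictable sequence, with $\xi_0=V_0=0$. Suppose that the conditional variance of $\xi_n-\xi_{n-1}$ is at most $b(V_n-V_{n-1})$. Then, for $C>0$,
$$
\Pr\{\exists n:\ |\xi_n|>C(1+V_n)^{2/3}\}\le10b/C^2.
$$
\end{lemma}
{\it Proof}. For $j\ge0$, keep only the increments $\xi_i-\xi_{i-1}$ with $V_i<2^{j+1}$. The resulting martingale has second moments at most $b2^{j+1}$, and it equals $\xi_n$ whenever $2^j\le1+V_n<2^{j+1}$. Its absolute value ever exceeds $C2^{2j/3}$ with probability at most $2b\,2^{-j/3}/C^2$. Sum over $j$. $\triangle$

\section{Correction of violations of randomness}

\subsection{An upper bound and a condition of stability}

\begin{theorem}\label{th-upper}
There is a constant $c$ with the following property. For every $\omega\in\Omega$ there is a random sequence $\alpha$ such that, for all $n\ge1$, we have $d(\alpha^n)\le1$ and
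\begin{equation}\label{upper}
\rho_n(\omega,\alpha)\le r(n,s_n)+c\,s_n^{1/6}\sqrt n,\qquad\mbox{where } s_n=\max\{1,d(\omega^n)\}.
\end{equation}
\end{theorem}

The proof is given in Sections~\ref{sec-coupling}--\ref{sec-proof}. Dividing (\ref{upper}) by $n$, we obtain (\ref{gmsw}). In general $\alpha$ cannot be computed from $\omega$, since some sequences of dimension 1 compute no random sequence~\cite{GM}.

Let $g$ be a nonnegative function. Let $\Phi_g(\omega)$ be the statement that, for some random $\alpha$, we have $\rho_n(\omega,\alpha)\le g(n)$ for all sufficiently large $n$. A law $\Phi$ {\it tolerates} $g$ if $\Phi_g(\omega)$ implies $\Phi(\omega)$. Thus $\Phi_g$ is the strongest law that tolerates $g$.

\begin{theorem}\label{th-stable}
Let $\sigma$ be a computable order with $0<\sigma(n)\le n$.

(i) For each $\omega$ satisfying (\ref{stab}) there is a random $\alpha$ with
$$
\rho_n(\omega,\alpha)\le(1+o(1))\,r(n,\sigma(n)).
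$$

(ii) If $\liminf g(n)/r(n,\sigma(n))>1$, then $\sigma$ is a degree of stability of every law that tolerates $g$.
\end{theorem}
{\it Proof}. By Proposition~\ref{prop-def}(ii), $s_n\le(1+o(1))\sigma(n)$. By (\ref{r-concave}), the first term in (\ref{upper}) is at most $(1+o(1))r(n,\sigma(n))$. By (\ref{r-bounds}), the second term is $o(r(n,\sigma(n)))$. This proves (i), and (ii) follows. $\triangle$

By (\ref{r-bounds}), one can always take $g(n)=\sqrt{n\sigma(n)}$. The strong law of large numbers holds for random sequences, so it tolerates every $g(n)=o(n)$. This gives the degrees $\sigma(n)=o(n)$. Both halves of the law of the iterated logarithm hold for random sequences~\cite{Vov87}, so this law tolerates every $g(n)=o(\sqrt{n\log\log n})$. This gives the degrees $\sigma(n)=o(\log\log n)$. No estimate of a rate of convergence is needed to pass from random sequences to these degrees.

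\subsection{Method of coupling}\label{sec-coupling}

Let $\mu$ be a probability measure on $\{0,1\}^N$ or on $\Omega$, and let $\mu(x)$ be the probability of the prefix $x$. Take independent variables $u_1,u_2,\dots$, uniform in $[0,1]$, and define successively
$$
p_i=\frac{\mu(X^{i-1}1)}{\mu(X^{i-1})},\qquad X_i={\bf1}\{u_i<p_i\},\qquad Y_i={\bf1}\{u_i<1/2\}.
$$
Then $X$ has distribution $\mu$ and $Y$ is uniform. Given the past, $X_i\ne Y_i$ with probability $t_i=|p_i-1/2|$. Put
$$
L_n=\log(2^n\mu(X^n)),\qquad A_n=\sum_{i\le n}\psi(t_i),\qquad S_n=\sum_{i\le n}t_i.
$$
By (\ref{r-bounds}) and (\ref{r-concave}),
\begin{equation}\label{jensen}
S_n\le r(n,A_n)\le\sqrt{nA_n},\qquad A_n\le n.
\end{equation}

The increment $L_i-L_{i-1}$ has conditional mean $\psi(t_i)$. Its conditional variance is $p_i(1-p_i)\log^2(p_i/(1-p_i))$, or 0 if $p_i\in\{0,1\}$. This expression is bounded, and it is $O(t_i^2)$ near $p_i=1/2$, so it is at most an absolute constant times $\psi(t_i)$. The martingale $\rho_n(X,Y)-S_n$ has increments of conditional variance at most $t_n$. By Lemma~\ref{lem-max}, there is an absolute constant $C\ge9$ such that each of the events
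\begin{align}
|L_n-A_n|&\le C(1+A_n)^{2/3}\quad\mbox{for all }n,\label{ev-1}\\
\rho_n(X,Y)&\le S_n+C(1+S_n)^{2/3}\quad\mbox{for all }n\label{ev-2}
\end{align}
has probability at least $7/8$.

Suppose that both events occur, and that $2^n\mu(X^n)<k^22^{k+1}$ for some integers $n,k\ge1$. Then (\ref{ev-1}) gives first $A_n=O(k)$, and then $A_n\le k+O(k^{2/3})$. By (\ref{r-bounds}), (\ref{r-concave}) and (\ref{jensen}),
\begin{align*}
S_n&\le(1+O(k^{-1/3}))\,r(n,k)\le r(n,k)+O(k^{1/6}\sqrt n),\\
S_n^{2/3}&\le(nA_n)^{1/3}\le A_n^{1/6}\sqrt n=O(k^{1/6}\sqrt n).
\end{align*}
All constants here are absolute. We can therefore fix an integer $c_1$ and put
$$
R(n,k)=r(n,k)+c_1k^{1/6}\sqrt n
$$
so that, on the events (\ref{ev-1}) and (\ref{ev-2}), for all $n$ and $k$,
\begin{equation}\label{alt}
2^n\mu(X^n)\ge k^22^{k+1}\quad\mbox{or}\quad\rho_n(X,Y)\le R(n,k).
\end{equation}

The coupling corrects the strings that are typical for $\mu$. We now choose $\mu$ so that every string can be corrected.

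\begin{lemma}\label{lem-finite}
Let $G\subseteq\{0,1\}^N$ and $\lambda(G)\ge1/2$. There are clopen sets $W_k\subseteq\Omega$, $k\ge1$, with $\sum_k2^k\lambda(W_k)\le1$ and the following property. For each $x\in\{0,1\}^N$ there is $y\in G$ such that $\rho_n(x,y)\le R(n,k)$ whenever $1\le n\le N$ and $\Gamma_{x^n}\not\subseteq W_k$.
\end{lemma}
{\it Proof}. Consider the simplex of probability measures on $\{0,1\}^N$. Let $C_x$ be the set of those $\mu$ for which some $y\in G$ makes (\ref{alt}) true, with $(x,y)$ in place of $(X,Y)$, for all $n\le N$ and all $k$. For fixed $y$ this is a closed condition on $\mu$, so $C_x$ is closed.

For any $\mu$, the events (\ref{ev-1}), (\ref{ev-2}) and $Y\in G$ occur together with probability at least $1/4$. Hence $\mu\in C_x$ for some $x$ with $\mu(x)>0$. In other words, each face of the simplex is covered by the closed sets $C_x$ indexed by its vertices. The Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM} states that such sets have a common point. Let $\mu$ be this point.

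Let $W_k$ be the union of all $\Gamma_z$ with $l(z)\le N$ and $2^{l(z)}\mu(z)\ge k^22^{k+1}$. Summing over the minimal such $z$, we get $2^k\lambda(W_k)\le1/(2k^2)$, and these numbers add up to less than 1. If $\Gamma_{x^n}\not\subseteq W_k$, the first alternative in (\ref{alt}) fails for $x$. So the string $y$ that witnesses $\mu\in C_x$ is as required. $\triangle$

\subsection{Construction of a test}

The sets $W_k$ depend on $N$ and $G$, and we need one effective test for all lengths. What is required of the test is a disjunction: a string that cannot be corrected must be rejected at one of several levels, and we do not know at which.

A {\it clause} is a finite list of strings $(x_1,\dots,x_m)$, $m\ge1$. A sequence of sets $\{W_k\}$ {\it satisfies} this clause if $\Gamma_{x_k}\subseteq W_k$ for at least one $k\le m$.

\begin{lemma}\label{lem-clauses}
Let a recursively enumerable set of clauses be given. Suppose that each finite subset of it is satisfied by some sequence of measurable sets $W_k$ with $\sum_k2^k\lambda(W_k)\le1$. Then some Martin-L\"of test satisfies all the clauses.
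\end{lemma}
{\it Proof}. We enumerate sets $U_k$, which are initially empty and are clopen at each step. When the $j$th clause $(x_1,\dots,x_m)$ appears, compute the dyadic rational number
$$
\tau_j=\min_{k\le m}2^k\lambda(\Gamma_{x_k}\setminus U_k).
$$
For each $k\le m$, choose effectively a clopen set $P_{j,k}\subseteq\Gamma_{x_k}\setminus U_k$ of measure $2^{-k}\tau_j$ and add it to $U_k$. If $k$ attains the minimum, then $\Gamma_{x_k}\setminus U_k$ becomes a clopen set of measure 0, and so it is empty. Thus the clause is satisfied.

Let $\{W_k\}$ satisfy the first $J$ clauses, with $\sum_k2^k\lambda(W_k)\le1$. For each $j\le J$ choose an index $k(j)$ at which it satisfies the $j$th clause. Then $P_{j,k(j)}\subseteq W_{k(j)}$. For fixed $k$ the sets $P_{j,k}$ are disjoint, so
$$
\sum_{j\le J}\tau_j=\sum_k2^k\sum_{j\le J:\,k(j)=k}\lambda(P_{j,k})\le\sum_k2^k\lambda(W_k)\le1.
$$
Since $J$ is arbitrary, $\lambda(U_k)\le2^{-k}\sum_j\tau_j\le2^{-k}$ for every $k$. $\triangle$

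\subsection{Proof of Theorem~\ref{th-upper}}\label{sec-proof}

The set $G=\Omega\setminus O_1$ is effectively closed and has measure at least $1/2$. Its elements satisfy $d(\alpha^n)\le1$ for all $n$. Let $G_N$ be the set of their prefixes of length $N$. Then $\lambda(G_N)\ge1/2$. By compactness, the complements of the sets $G_N$ are uniformly enumerable.

Let $x$ be a string and let $0\le n_1,\dots,n_m\le l(x)$. Call $(x;n_1,\dots,n_m)$ an {\it obstruction} if no $y\in G_{l(x)}$ satisfies
$$
\rho_n(x,y)\le R(n,k)\quad\mbox{for all }k\le m\mbox{ and }1\le n\le n_k.
$$
Since $R$ is computable, the set of obstructions is recursively enumerable. With each obstruction we associate the clause $(x^{n_1},\dots,x^{n_m})$.

We check the hypothesis of Lemma~\ref{lem-clauses}. Extending $x$ preserves an obstruction and its clause. So, given finitely many obstructions, we may assume that their strings have a common length $N$. Take the sets $W_k$ of Lemma~\ref{lem-finite} for $G_N$. Suppose that they do not satisfy the clause of $(x;n_1,\dots,n_m)$. Then $\Gamma_{x^n}\not\subseteq W_k$ for all $k\le m$ and $n\le n_k$. The string $y$ of Lemma~\ref{lem-finite} now contradicts the definition of an obstruction.

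Hence there is a Martin-L\"of test $\{U_k\}$ that satisfies the clauses of all obstructions.

Fix $\omega$ and $N\ge1$. For $k\le N$ let $n_k$ be the largest $n\le N$ with $\Gamma_{\omega^n}\not\subseteq U_k$; note that $n=0$ has this property. The test does not satisfy the clause $(\omega^{n_1},\dots,\omega^{n_N})$, so $(\omega^N;n_1,\dots,n_N)$ is not an obstruction. Therefore some $\alpha\in G$ satisfies
\begin{equation}\label{final}
\Gamma_{\omega^n}\not\subseteq U_k\ \Longrightarrow\ \rho_n(\omega,\alpha)\le R(n,k)
\end{equation}
for all $n,k\le N$. By compactness of $G$, one $\alpha\in G$ satisfies (\ref{final}) for all $n,k\ge1$.

Put $k=\lceil s_n+2\log s_n+c_2\rceil$. If the constant $c_2$ is large enough, Proposition~\ref{prop-def}(i) shows that $\Gamma_{\omega^n}\not\subseteq U_k$. By (\ref{r-bounds}) and (\ref{r-concave}),
$$
\rho_n(\omega,\alpha)\le\frac{k}{s_n}\,r(n,s_n)+c_1k^{1/6}\sqrt n\le r(n,s_n)+O(s_n^{1/6}\sqrt n).
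$$
The test $\{U_k\}$ does not depend on $\omega$, so neither do the constants. $\triangle$

\section{Limits of correction}\label{sec-lower}

\subsection{Lower bound results}

Let $T$ be a computable transformation preserving $\lambda$, and let $f$ be a bounded computable function. V'yugin~\cite{Vyu98} proved that the averages
\begin{equation}\label{avg}
\frac1n\sum_{i=0}^{n-1}f(T^i\alpha)
\end{equation}
converge for every random $\alpha$. So, under the assumptions of Theorem~\ref{th-stable}, each $\omega$ satisfying (\ref{stab}) is within $(1+o(1))r(n,\sigma(n))$ of a point where they converge for all $T$ and $f$. The next theorem shows that this radius cannot be reduced, even for one ergodic transformation and one function.

Call an order $\sigma$ {\it regular} if it is computable, $0<\sigma(n)\le n$, and $\sigma(n)/n$ is nonincreasing. Examples are $\gamma n$ and $n^\gamma$ for $0<\gamma\le1$ rational, $\log(n+1)$, and $\log\log(n+3)$.

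\begin{theorem}\label{th-lower}
Let $\sigma$ be a regular order and let $E$ be an infinite recursively enumerable set of positive integers. There are an everywhere defined computable ergodic transformation $T$ preserving $\lambda$, a computable indicator function $f$, and a sequence $\omega$ such that:

(i) $d(\omega^n)\le\sigma(n)$ and $Km(\omega^n)\ge n-\sigma(n)$ for all sufficiently large $n$;

(ii) for every $\alpha$ with
\begin{equation}\label{ball}
\limsup_{n\to\infty,\ n\in E}\frac{\rho_n(\omega,\alpha)}{r(n,\sigma(n))}<1,
\end{equation}
the averages (\ref{avg}) have lower limit 0 and upper limit 1. In particular, no such $\alpha$ is random.
\end{theorem}

As a consequence, the condition of stability in Theorem~\ref{th-stable}(ii) is sharp.

\begin{theorem}\label{th-threshold}
Let $g$ be a nonnegative computable function.

(i) If $\sigma$ is a regular order and $\liminf g(n)/r(n,\sigma(n))<1$, then $\sigma$ is not a degree of stability of $\Phi_g$.

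(ii) All laws that tolerate $g$ are stable if and only if there is a computable order $\nu$ such that $g(n)\ge\nu(n)\sqrt n$ for all sufficiently large $n$.
\end{theorem}

Bienvenu and Downey~\cite{BD} proved that there is no order $\sigma$, computable or not, for which $KP(\omega^n)\ge n-\sigma(n)-O(1)$ implies that $\omega$ is random. One might expect our lower bound to extend to non-computable orders in the same way. It does not.

\begin{theorem}\label{th-gap}
There is a non-computable order $\sigma$ with the following property. Suppose that $KP(\omega^n)\ge n-\sigma(n)-O(1)$; this holds, in particular, under (\ref{stab}). Then for each $\epsilon>0$ there is a random $\alpha$ with $\rho_n(\omega,\alpha)\le\epsilon\sqrt n$ for all $n$.
\end{theorem}

The transformation of Theorem~\ref{th-lower} is defined in Section~\ref{sec-constr}. Theorems~\ref{th-lower} and~\ref{th-threshold} are proved in Section~\ref{sec-lowproof}, and Theorem~\ref{th-gap} in Section~\ref{sec-gap}.

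\subsection{Construction}\label{sec-constr}

We conjugate the shift by a map that turns rare events into long runs. A change of coordinates was used for a similar purpose by G\'acs, Hoyrup and Rojas~\cite{GHR}.

Choose a computable sequence $0=n_0<m_1<n_1<m_2<n_2<\dots$ such that
\begin{equation}\label{params}
\sigma(m_k)>kn_{k-1}+k^4\,k!,\qquad n_k>km_k,\qquad n_k\in E.
\end{equation}
The $k$th {\it block} of a sequence consists of its bits at positions $n_{k-1}<i\le n_k$. Since $m_k\ge\sigma(m_k)$, the length $N_k$ of this block exceeds $k!$.

List the strings of length $N_k$ by increasing number of ones, breaking ties lexicographically. Let $\pi_k(x)$ be the position of $x$ in this list, counted from 0 and written with $N_k$ binary digits. By Hoeffding's inequality, for $u\ge0$ at most $2^{N_k}e^{-2u^2/N_k}$ strings have $N_k/2+u$ or more ones, and the same holds for zeros. This gives the following property.

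\begin{quote}
$(*)$ Let $u\ge0$ and $2u^2/N_k\ge k!$. If $x$ has at least $N_k/2+u$ ones, then $\pi_k(x)$ begins with $k!$ ones. If $x$ has at least $N_k/2+u$ zeros, then $\pi_k(x)$ begins with $k!$ zeros.
\end{quote}

Given $\alpha\in\Omega$, apply $\pi_k$ to its $k$th block and write the result as $h_kb_k$, where $l(h_k)=k!$. Let $\beta_1,\beta_2,\dots$ be the individual bits of the infinite concatenation $b_1b_2\dots$, and put
$$
F(\alpha)=h_1\beta_1h_2\beta_2h_3\beta_3\dots
$$
The map $F$ applies a bijection to each block and then a computable permutation of coordinates. So it is a computable bijection of $\Omega$ with a computable inverse, and it preserves $\lambda$.

Let $T_0$ be the left shift. Put $T=F^{-1}T_0F$, and let $f(\alpha)$ be the first bit of $F(\alpha)$. Then $T$ is computable, preserves $\lambda$ and is ergodic. The average (\ref{avg}) is the frequency of ones among the first $n$ bits of $F(\alpha)$.

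\subsection{Proofs of Theorems~\ref{th-lower} and~\ref{th-threshold}}\label{sec-lowproof}

{\it Proof of Theorem~\ref{th-lower}}. For $k\ge2$ put
$$
r_k=r(n_k,\sigma(n_k)),\qquad q_k=(1-2/k)\,r_k/n_k.
$$
Let $\mu$ be the product measure under which the $i$th bit is 1 with probability $1/2+(-1)^kq_k$ if $m_k<i\le n_k$ and $k\ge2$. All other bits are unbiased. We use the notation of Section~\ref{sec-coupling}; the numbers $A_n$ are now deterministic.

Let $k\ge2$ and $m_k<n\le n_k$. By convexity of $\psi$ and regularity of $\sigma$,
$$
\psi(q_k)\le(1-2/k)\,\sigma(n_k)/n_k\le(1-2/k)\,\sigma(n)/n.
$$
Together with (\ref{params}), this gives
$$
A_n\le n_{k-1}+n\psi(q_k)\le(1-1/k)\,\sigma(n).
$$
The bound $A_n\le(1-1/k)\sigma(n)$ persists for $n_k<n\le m_{k+1}$, where $A_n$ is constant. Since $\sigma(n)\ge k^4$ for $n>m_k$, we obtain $A_n\le\sigma(n)-\sigma(n)^{3/4}$ for all large $n$. Hence $\sigma(n)-L_n\to\infty$ on the event (\ref{ev-1}), which has probability at least $7/8$.

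The sequence $2^{-n}M(X^n)/\mu(X^n)$ is a nonnegative supermartingale under $\mu$, so it is almost surely bounded. This means that $d(X^n)\le L_n+O(1)$ almost surely.

Let $e_k$ be the number of ones in the $k$th block of $X$, minus $N_k/2$. The mean of $(-1)^ke_k$ is $(n_k-m_k)q_k=(1-o(1))r_k$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely it deviates from its mean by at most $k\sqrt{n_k}$ for all large $k$. By (\ref{r-bounds}) and (\ref{params}), $k\sqrt{n_k}=o(r_k)$. So, almost surely,
\begin{equation}\label{excess}
(-1)^ke_k=(1+o(1))\,r_k.
\end{equation}

Let $\omega$ be a value of $X$ with all these properties. Then $\sigma(n)-d(\omega^n)\to\infty$, which proves (i).

Let $\alpha$ satisfy (\ref{ball}). There is $\epsilon>0$ with $\rho_{n_k}(\omega,\alpha)\le(1-2\epsilon)r_k$ for all large $k$. By (\ref{excess}), for large even $k$ the $k$th block of $\alpha$ has at least $N_k/2+\epsilon r_k$ ones. For large odd $k$ it has at least that many zeros. Moreover, for large $k$,
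$$
2(\epsilon r_k)^2/N_k\ge\epsilon^2\sigma(n_k)/2\ge k!.
$$
By $(*)$, the string $h_k$ in $F(\alpha)$ consists of ones for large even $k$ and of zeros for large odd $k$. It has length $k!$ and is preceded by $o(k!)$ bits. This proves (ii). $\triangle$

{\it Proof of Theorem~\ref{th-threshold}}. (i) For some rational $\epsilon>0$, the recursively enumerable set $E=\{n:g(n)<(1-\epsilon)r(n,\sigma(n))\}$ is infinite. The corresponding sequence $\omega$ of Theorem~\ref{th-lower} satisfies (\ref{stab}) and violates $\Phi_g$.

(ii) If $\nu$ exists, apply Theorem~\ref{th-stable}(ii) to $\sigma(n)=\min\{n,\max\{1,\nu(n)\}\}$.

Conversely, let $\sigma$ be a degree of stability of $\Phi_g$. Adding a constant, we may assume that $\sigma(1)=1$. Put
$$
\sigma'(n)=\min_{m\le n}\,n\sigma(m)/m.
$$
This function is computable and positive, $\sigma'(n)\le\min\{n,\sigma(n)\}$, and $\sigma'(n)/n$ is nonincreasing. It is nondecreasing and unbounded, because
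$$
\sigma'(n+1)=\min\{\tfrac{n+1}n\sigma'(n),\sigma(n+1)\},\qquad
\sigma'(n)\ge\min\{\sqrt n,\sigma(\lceil\sqrt n\,\rceil)\}.
$$
Thus $\sigma'$ is a regular order and a degree of stability of $\Phi_g$. By (i) and (\ref{r-bounds}), $g(n)\ge\frac13\sqrt{n\sigma'(n)}$ for all large $n$. $\triangle$

\subsection{Non-computable degrees}\label{sec-gap}

In this section we use the distance
$$
\Delta(\omega,\alpha)=\sup_n\rho_n(\omega,\alpha)/\sqrt n,
$$
for infinite sequences and for strings of equal length. It may be infinite, and it satisfies the triangle inequality. Its closed balls are compact in the usual topology of $\Omega$. For $B\subseteq\{0,1\}^N$, let $B^\delta$ be the set of strings at distance at most $\delta$ from $B$.

We first show that a small set has a much larger neighbourhood. The proof removes a part of the bias in the coupling of Section~\ref{sec-coupling}, in the spirit of the entropy proofs of Gaussian inequalities~\cite{Leh}.

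\begin{lemma}\label{lem-expand}
There is an integer $c_3$ such that, if $0<\delta\le1$, $B\subseteq\{0,1\}^N$ and $\lambda(B)=2^{-a}$ with $c_3/\delta^2\le a<\infty$, then $\lambda(B^\delta)\ge2^{\delta\sqrt a/48}\lambda(B)$.
\end{lemma}
{\it Proof}. Apply the coupling to the uniform distribution on $B$. Then $L_N=a$, and so ${\bf E}A_N=a$. Put $\theta=\delta/(6\sqrt a)$.

We define a third string $Z$ step by step. Step $i$ is {\it active} if $\rho_{i-1}(X,Z)+1\le\delta\sqrt i$. Put $\theta_i=\theta$ at active steps and $\theta_i=0$ at the others. Using fresh randomness, let $Z_i=Y_i$ with probability $\theta_i$, and let $Z_i=X_i$ otherwise. By induction, $Z\in B^\delta$.

Given the whole past, the bit $Z_i$ has bias $(1-\theta_i)t_i$. So the entropy of $Z$ is at least $N-{\bf E}\sum_i\psi((1-\theta_i)t_i)$. It is also at most $\log|B^\delta|$. By convexity of $\psi$,
\begin{equation}\label{entropy}
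-\log\lambda(B^\delta)\le a-\theta\,{\bf E}\sum_{i\ {\rm active}}\psi(t_i).
\end{equation}

Apply Lemma~\ref{lem-max} to the martingale $\rho_n(X,Z)-V_n$, where $V_n=\sum_{i\le n}\theta_it_i$. With probability at least $3/4$, the event (\ref{ev-1}) occurs and
$$
\rho_n(X,Z)\le V_n+C(1+V_n)^{2/3}\le2V_n+C'\quad\mbox{for all }n,
$$
where $C'$ is an absolute constant. Consider such an outcome. If $c_3$ is large, (\ref{ev-1}) gives $a/2\le A_N\le2a$. By (\ref{jensen}),
$$
2V_n\le2\theta\sqrt{2an}\le\delta\sqrt n/2.
$$
Hence all steps $i\ge4(C'+1)^2/\delta^2$ are active. If $c_3\ge16(C'+1)^2$, at most $a/4$ steps are not active, and the sum in (\ref{entropy}) is at least $a/4$.

The expectation of this sum is therefore at least $a/8$. It remains to note that $\theta a/8=\delta\sqrt a/48$. $\triangle$

We present an effectively open set $V$ by a computable sequence $\emptyset=V[0]\subseteq V[1]\subseteq\dots$ with union $V$, where membership in $V[t]$ depends only on the first $t$ bits. If $\lambda(V)<1$, put
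$$
D^V_t(\omega)=\min\{1,\Delta(\omega,\Omega\setminus V[t])\}.
$$
The distance is attained by changing only the first $t$ bits. Thus $D^V_t(\omega)$ depends only on $\omega^t$. It is nondecreasing in $t$ and 1-Lipschitz with respect to $\Delta$. Its values and its integral are algebraic numbers that can be computed exactly.

\begin{lemma}\label{lem-step}
Given a presentation of $V$ with $\lambda(V)<1$ and rational numbers $\delta,\eta\in(0,1]$, one can compute a presentation of a set $V'$ with $\lambda(V')\le\eta$ and the following property. For all sufficiently large $m$,
$$
D^V_t(\omega)\le D^V_m(\omega)+\delta\quad\mbox{for all }t\mbox{ and all }\omega\notin V'[t].
$$
\end{lemma}
{\it Proof}. By Lemma~\ref{lem-expand}, we can compute a rational $\gamma>0$ such that, for sets of strings of any fixed length,
$$
\lambda(B)\le2\gamma/\delta\ \Longrightarrow\ \lambda(B)\le(\eta\delta/2)\,\lambda(B^{\delta/4}).
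$$
The numbers $I_t=\int D^V_t\,d\lambda$ are nondecreasing and lie in $[0,1]$. Divide the time axis into the maximal intervals on which $\lfloor I_t/\gamma\rfloor$ is constant. There are finitely many of them. Let $t^*$ be the first point of the interval containing $t$, and put
$$
B_t=\{\omega:D^V_t(\omega)-D^V_{t^*}(\omega)>\delta\},\qquad V'[t]=\bigcup_{j\le t}B_j.
$$

Regard $B_t$ as a set of strings of length $t$. The function $D^V_t-D^V_{t^*}$ is nonnegative and 2-Lipschitz, so it exceeds $\delta/2$ on $B_t^{\delta/4}$. By Markov's inequality,
$$
\lambda(B_t)\le\lambda(B_t^{\delta/4})\le2(I_t-I_{t^*})/\delta\le2\gamma/\delta.
$$
By the choice of $\gamma$, it follows that $\lambda(B_t)\le\eta(I_t-I_{t^*})$. Within one time interval the sets $B_t$ increase. Summing over the intervals, we get $\lambda(V')\le\eta$.

Let $m$ belong to the last interval. Then $t^*\le m$ for every $t$. If $\omega\notin V'[t]$, we have $D^V_t(\omega)\le D^V_{t^*}(\omega)+\delta\le D^V_m(\omega)+\delta$. $\triangle$

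{\it Proof of Theorem~\ref{th-gap}}. Put $U_1=O_1$. Given $U_k$, apply Lemma~\ref{lem-step} with $\delta=4^{-k}$ and $\eta=2^{-k-2}$, and put
$$
U_{k+1}[t]=U_k'[t]\cup O_{k+2}[t].
$$
Then $\{U_k\}$ is a Martin-L\"of test, and every sequence outside some $U_k$ is random. Write $D^k_t$ for $D^{U_k}_t$. Choose numbers $0=m_0<m_1<m_2<\dots$, not necessarily computably, so that $m_k$ can serve as $m$ in the $k$th application of the lemma. For all $\omega$, $k$ and $t$,
\begin{equation}\label{rec}
D^k_t(\omega)\le D^k_{m_k}(\omega)+4^{-k}+2D^{k+1}_t(\omega).
\end{equation}
This is trivial if $D^{k+1}_t(\omega)=1$. Otherwise, apply the lemma at a point outside $U_{k+1}[t]$ nearest to $\omega$, and use that $D^k_t-D^k_{m_k}$ is 2-Lipschitz.

Define $\sigma(n)=k/2$ for $m_{k-1}<n\le m_k$. Suppose that $KP(\omega^n)\ge n-\sigma(n)-O(1)$.

Let $Q_k$ be the set of nonempty strings $x$ with $\Gamma_x\subseteq U_k[l(x)]\setminus U_k[l(x)-1]$. These sets are uniformly decidable, and $\sum_{x\in Q_k}2^{-l(x)}\le2^{-k}$. By the coding theorem,
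$$
KP(x)\le l(x)-k+2\log k+O(1)\quad\mbox{for }x\in Q_k.
$$
If $\omega\in U_k[m_k]$, then $\omega$ has a prefix in $Q_k$ of length at most $m_k$. This gives $k-2\log k\le k/2+O(1)$, which is possible for only finitely many $k$. Hence $D^k_{m_k}(\omega)=0$ for all $k$ from some $k_0\ge1$ on.

Fix $k\ge k_0$ and $t$. For large $j$ we have $m_j\ge t$, and so $D^j_t(\omega)=0$. Iterating (\ref{rec}), we obtain
$$
D^k_t(\omega)\le\sum_{j\ge k}2^{j-k}4^{-j}=2\cdot4^{-k}<1.
$$
Thus the closed ball of radius $2\cdot4^{-k}$ around $\omega$ meets $\Omega\setminus U_k[t]$ for every $t$. By compactness it contains some $\alpha\notin U_k$, and this $\alpha$ is random. Since $k$ can be arbitrarily large, $\sigma$ has the required property. It is not computable, by Theorem~\ref{th-threshold}(ii) applied to $g(n)=\sqrt n$. $\triangle$

\end{document}
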